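# Learning on a Cognitive Radio Link with Θ(log² N) Control Packets under Imperfect Wideband Sensing and Oblivious Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one secondary transmitter–receiver pair that searches for the best of $N$ channels over a known horizon of $T$ slots, without a control channel. The primary traffic is arbitrary but does not react to the pair. The transmitter senses all channels, with errors, while the receiver listens to only one. The transmitter can share what it knows through a control packet, which needs an idle channel and displaces a data packet. With acknowledgements alone, the minimax regret is of order $\sqrt{NT}$. We show that with $B$ control packets of unrestricted length it is $\sqrt{NT}\,e^{-\Theta(\sqrt B)}$, up to constant factors, for $T\ge N^2$ and $B$ up to order $\log^2N$. For such horizons, $\Theta(\log^2N)$ packets are necessary and sufficient to reach the full-information regret up to a factor polylogarithmic in $N$. This number does not grow with $T$, whereas steering the receiver by a low-switching experts algorithm takes about $\sqrt T$ packets. A variant of the policy uses a total number of control bits polylogarithmic in $NT$. The same law holds, for all $T\ge N$, in the general multi-armed bandit with an oblivious adversary and an observer who can report on the past.

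## I. INTRODUCTION

We consider a learning problem in which the party that has the information is not the party that has to act on it. A secondary transmitter senses the spectrum and learns which channels the primary network tends to leave idle. This knowledge is useful only if its receiver tunes to those channels, and the two can talk only over the channels they are trying to learn.

Liu, Zhao and Krishnamachari [1] identified two ways to meet this synchronization constraint. The pair can decide from the acknowledgements (ACKs), which both ends see but which carry little information. It can also spend transmission opportunities on control packets. For i.i.d. traffic, [1] gives a multi-user policy whose regret and control overhead are both logarithmic in time. It leaves open the tradeoff itself: how much regret can a given number of control packets remove?

We study this question for a single pair, with a transmitter that senses all $N$ channels imperfectly and with traffic that is an arbitrary sequence fixed in advance. Performance is measured by the worst-case regret with respect to the best channel. Each of the two ways is poor when used alone. A pair that relies on ACKs faces an adversarial multi-armed bandit (MAB) and has regret of order $\sqrt{NT}$. A receiver that changes channel only when told to, at most $B\le\sqrt T$ times, has regret at least of order $T/B$, up to logarithms.

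In this paper, we show that the combination is far stronger than either part. For $T\ge N^2$ and $B$ up to order $\log^2N$, the minimax regret with $B$ control packets is, up to constant factors,

$$\sqrt{NT}\;e^{-\Theta(\sqrt B)} .$$

With $O(\log^2N)$ packets it is $O(\log^2N\,(\sqrt{T\log N}+N))$, while for $T\ge N$ no amount of control information brings it below order $\sqrt T+N$. The lower bounds allow packets of any length, sent at times of the transmitter's choosing.

The square root in the exponent has the same cause in both bounds. To divide the regret by $K$, the pair must handle about $\log K$ scales of regret, and each scale takes about $\log K$ packets. Last, we extend the law to a general MAB with an informed observer.

**Related Work** Distributed learning of i.i.d. channels was developed in [1], [2]; see the survey [3], and [4] for recent results under adversarial traffic. Work after [1] mostly treats a transmitter and its receiver as one agent. An exception is [5], where the two adapt separately, without feedback or a shared secret.

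The bandit rate $\sqrt{NT}$ is due to [6], [7]. Full-information algorithms with $O(\sqrt{T\log N})$ regret and switches appear in [8], [9], and the rate $T/B$ for $B$ switches is tight up to logarithms [10]. Used for steering, these algorithms improve on the bandit rate only when $B$ exceeds about $\sqrt{T/N}$. In label-efficient prediction [11] and bandits with paid observations [12], the learner requests the extra information, and each request concerns a single slot. We know of no earlier result in which polylogarithmically many messages remove the polynomial dependence on $N$.

Our policy borrows three ideas. The randomized rule that selects a promising group of channels is a version of the "picking a winner" rule of Awerbuch, Azar, Fiat and Leighton [13]. Improving a benchmark in layers appears in [14] and, with small pools of experts, in [15]. The analysis of bandit algorithms by convex potentials follows [7], [16], and nested exponential weights are studied in [17]. What is new is a stack of layers that changes form only $O(\log^2N)$ times and can be followed on ACKs alone in between, together with the matching lower bound.

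**Notation** Let $e_k$ be the $k$th unit vector and $\mathbf 1$ the all-ones vector in $\mathbb R^N$. Logarithms without a base are natural.

## II. NETWORK MODEL

There are $N\ge2$ channels and $T$ slots. Let $S_k(t)\in\{0\ (\text{busy}),1\ (\text{idle})\}$ be the state of channel $k$ in slot $t$. The array $S$ is unknown and *oblivious*: it is arbitrary, but fixed before the first slot.

At the start of slot $t$ the transmitter obtains a detection outcome $D_k(t)\in\{0,1\}$ for every channel, where $1$ means "idle". Given $S$, the outcomes are independent, with

$$\Pr\{D_k(t)=0\mid S_k(t)=1\}=\epsilon,\qquad \Pr\{D_k(t)=1\mid S_k(t)=0\}=\delta .$$

The pair knows $N,T,\epsilon,\delta$. We write $s=1-\epsilon$, assume $s>\delta$, and set $\rho=s/(s-\delta)$.

The receiver tunes to one channel $I(t)$. If $D_{I(t)}(t)=0$, the transmitter must stay silent, so the probability of colliding with an active primary user is at most $\delta$. Otherwise it may send a data packet, send a control packet, or stay silent. A packet arrives if and only if the channel is idle, and it is then acknowledged without error. We call channel $k$ *usable* in slot $t$ if

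$$g_k(t)\triangleq S_k(t)D_k(t)=1 .$$

The receiver observes only what arrives. As in the worst-case scenario of [1], a data packet carries no control information, and a control packet takes the entire slot. The length of a control packet is unrestricted, except in Theorem 3.

## III. PROBLEM FORMULATION

A policy $\pi$ consists of a rule for each end. The receiver chooses $I(t)$ from its past observations and a random seed shared with the transmitter. The transmitter can reproduce this choice from the ACKs, so the two ends are always on the same channel. The transmitter decides what to send from everything it has seen so far.

Let $Y(t)$ indicate that a data packet is delivered in slot $t$. The regret of $\pi$ is

$$R(\pi)=\max_S\Big\{\,s\max_k\sum_{t=1}^TS_k(t)-\mathbb E_\pi\sum_{t=1}^TY(t)\Big\}.$$

A slot is *sacrificed* if $I(t)$ is usable but no data is delivered. This counts the delivered control packets. It also counts deliberate silences, which could otherwise serve as free signals.

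A policy has *budget* $B$ if, for every $S$, the expected number of sacrificed slots is at most $B$. Our objective is to determine $R^*(B)$, the infimum of $R(\pi)$ over policies with budget $B$.

## IV. OPTIMAL TRADEOFF BETWEEN REGRET AND CONTROL PACKETS

In this section, we state the main result and prove its lower bounds.

**Theorem 1:** There are constants $c,C>0$, depending only on $(\epsilon,\delta)$, with the following properties.

(i) If $T\ge N^2$ and $0\le B\le64(\log_2N)^2$, then

$$c\sqrt{NT}\;2^{-12\sqrt B}\;\le\;R^*(B)\;\le\;C\sqrt{NT}\;2^{-\sqrt B/32}. \tag{1}$$

(ii) If $T\ge N$ and $B\ge 64\lceil\log_24N\rceil^2$, then

$$c(\sqrt T+N)\;\le\;R^*(B)\;\le\;C\log^2N\,\big(\sqrt{T\log N}+N\big).$$

In particular, for $T\ge N^2$ and $N\to\infty$, the least budget that achieves regret $\sqrt T\log^3N$ is $\Theta(\log^2N)$. The same order is already needed for regret $N^\alpha\sqrt T$ with any fixed $\alpha\in(0,1/2)$.

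*Proof:* The lower bounds follow from Lemma 1, since the integer $b$ defined there satisfies $b^38^b\le4\cdot2^{4b}\le2^{22+12\sqrt B}$.

**Lemma 1:** Let $T\ge N$. Every policy has $R(\pi)\ge s\max\{\sqrt T/5,\,N/6\}$. Every policy with budget $B$ has

$$R(\pi)\ge\frac{s\sqrt{NT}}{3b^3\,8^b},\qquad b=\lceil3\sqrt B\rceil+4. \tag{2}$$

*Proof:* It suffices to bound the average regret under random traffic drawn independently of the policy.

First let all states be fair coins. The pair then delivers at most $sT/2$ packets in expectation. Put $W=\sum_t(S_1(t)-S_2(t))$. Then $\mathbb EW^2=T/2$ and $\mathbb EW^4\le3T^2/4$, so Hölder's inequality gives $\mathbb E|W|\ge\sqrt{T/6}$. The regret is at least $s\,\mathbb E|W|/2\ge s\sqrt T/5$.

Next let one uniformly chosen channel be always idle and all others always busy. Nothing arrives before the receiver first visits that channel, so it is there in slot $t$ with probability at most $t/N$. The first $\lfloor N/2\rfloor$ slots give regret at least $sN/6$, and later slots contribute a nonnegative amount.

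If $N<b^22^b$, then (2) is weaker than the bound $s\sqrt T/5$. We therefore assume $N\ge b^22^b$.

*Step 1: the traffic.* Put

$$L=b2^b,\qquad u=\Big\lfloor\frac T{bL}\Big\rfloor\ge\frac T{2bL},\qquad \Delta_j=\frac{2^{j-b}}{3L}\sqrt{\frac NT}\quad(1\le j\le b).$$

Divide the first $bLu$ slots into $b$ stages, each made of $L$ units of $u$ slots. Each unit has a *favored* channel. It is drawn uniformly at the first unit of a stage. At each later unit of the stage, an independent fair coin decides whether it is kept or drawn afresh. A *run* is the stretch from one draw to the next draw or to the end of the stage.

Given the favored channels, all states are independent. In stage $j$ the favored channel is idle with probability $1/2+\Delta_j$. Every other state is a fair coin.

Let $P_j$ be the law in which stages $1,\dots,j$ are as described and all later states are fair coins. By causality, the behavior of the policy in stage $j$ has the same law under $P_j,\dots,P_b$. Under these laws, let $B_j$ be the expected number of sacrificed slots in stage $j$. Let $V_j$ be the expected number of slots of stage $j$ that the receiver spends on the favored channel. We have $\sum_jB_j\le B$.

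*Step 2: each sacrifice is worth at most two units.* We claim that

$$V_j\le u(1+2B_j). \tag{3}$$

Split each run just after its first sacrificed slot, if it has one. That slot is a stopping time, and the coins of later units are independent of the past. The rest of the run therefore has conditional expected length at most $2u$. These later parts contribute at most $2uB_j$ to $V_j$.

For the earlier part of a run, condition on all run boundaries, on the seed, and on everything before the run. The favored channel is still uniform. Let $\ell\le T$ be the length of the run in slots.

Consider a fictitious receiver that continues from the real receiver's history with the same rule. Throughout the run it gets a data packet whenever its channel is usable, and nothing otherwise. It makes the same choices as the real receiver up to and including the first sacrificed slot. Hence its visits to the favored channel over the whole run are at least those of the real receiver in the earlier part.

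The fictitious receiver is an ordinary bandit player, so we can argue as in [6]. Let $n_k$ be its number of visits to channel $k$ during the run. Write $\mathbb E_k$ when $k$ is favored and $\mathbb E_0$ when no channel is. By data processing and $\Delta_j\le1/4$, one visit to $k$ contributes Kullback–Leibler divergence at most $-\frac12\log(1-4\Delta_j^2)\le4\Delta_j^2$. The chain rule and Pinsker's inequality give

$$\mathbb E_kn_k\le\mathbb E_0n_k+\ell\Delta_j\sqrt{2\,\mathbb E_0n_k}.$$

Since $\sum_kn_k=\ell$, the average over $k$ is at most $\ell\big(1/N+\Delta_j\sqrt{2T/N}\big)$. The runs of a stage have total length $Lu$. The earlier parts thus contribute at most $u(L/N+\sqrt2/3)\le u$, which proves (3).

*Step 3: summing over the scales.* Let $r_j=s\Delta_ju$, so that $r_{j+1}=2r_j$. Cut stage $j$ into $2^b$ blocks of $b$ units. Independently, each block lies within one run with probability $2^{1-b}$. Some block does so with probability at least $1-e^{-2}>3/4$.

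Under $P_j$, the benchmark in the regret therefore has mean at least $sT/2+\frac34br_j$. The pair delivers at most $sT/2+\sum_{i\le j}s\Delta_iV_i$ packets in expectation. By (3),

$$R(\pi)\ge\tfrac34\,br_j-\sum_{i\le j}r_i(1+2B_i),\qquad 1\le j\le b .$$

Suppose that $R(\pi)<r_1$. Dividing by $r_j$ and summing over $j$ gives

$$b\big(\tfrac34b-1\big)<2\sum_i(1+2B_i)\le2b+4B .$$

This means $B>3b(b-4)/16\ge27B/16$, a contradiction. Hence $R(\pi)\ge r_1\ge s\sqrt{NT}/(3b^38^b)$. ∎

For the upper bounds we use Theorem 2 of Sec. V. Part (ii) is its case $n=N$.

In part (i), if $B<256$, the pair runs the bandit algorithm of [7] on the ACKs. It has regret $O(\sqrt{NT})$ on every fixed array of rewards in $[0,1]$, and it sacrifices nothing.

If $B\ge256$, take $a=\lfloor\sqrt B/8\rfloor\le\log_2N$ and $n=2^{a-2}$. The first term in (7) below is $O(\sqrt{NT}\,2^{-a/4})$. Since $T\ge N^2$, the other terms are $O(\sqrt T\log^{5/2}N)=O(\sqrt T\,N^{1/4})$, which is again $O(\sqrt{NT}\,2^{-a/4})$. Finally, $2^{-a/4}\le2\cdot2^{-\sqrt B/32}$. ∎

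## V. THE STEERING POLICY

In this section, we construct a policy that attains the upper bounds. The transmitter does not tell the receiver which channel to use. It sends a convex function, and the receiver runs the bandit algorithm defined by that function. The task is to change the function rarely while its value keeps up with the best channel.

### A. Potentials

A *potential* is a convex differentiable function $F:\mathbb R^N\to\mathbb R$ whose gradient is everywhere a probability vector. Every potential satisfies

$$\min_k(x'_k-x_k)\le F(x')-F(x)\le\max_k(x'_k-x_k). \tag{4}$$

It is *$\sigma$-stable* if for every $x$, with $p=\nabla F(x)$, there are numbers $c_k\ge0$ with $\sum_kc_k\le\sigma$ such that

$$F(x-ye_k)\le F(x)-yp_k+y^2p_kc_k\qquad\text{for all }k\text{ and all }y\ge0 .$$

For a set $A$ of channels and $\eta>0$, define

$$\Psi_{A,\eta}(x)=\max_p\Big\{\langle p,x\rangle+\frac2\eta\Big(\sum_{k\in A}\sqrt{p_k}-\sqrt{|A|}\Big)\Big\},$$

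where $p$ ranges over the probability vectors supported on $A$.

The policy $\pi_n$ has a parameter $n\in\{1,\dots,N\}$. Partition the channels into nonempty groups $A_1,\dots,A_n$ of size at most $m=\lceil N/n\rceil$, and set

$$w=\sqrt{mT},\qquad a=\lceil\log_24n\rceil,\qquad J=32a^2,\qquad h(y)=w\log\frac{1+e^{y/w}}2 .$$

Note that $h(0)=0$ and $h(y)\ge\max(y,0)-w$.

Group $v$ has the potential $\Psi_v=\Psi_{A_v,\,1/\sqrt T}$. The *base* potential is $\Psi_0=\Psi_{\{1,\dots,N\},\,1/\sqrt{nT}}$. The base learns slowly, so it is cheap to follow on ACKs, but it may lag far behind the best channel.

### B. The Transmitter's Layers

The transmitter keeps the estimates

$$Z_k(t)=\rho\sum_{t'\le t}\big(D_k(t')-\delta\big),$$

whose means are $s\sum_{t'\le t}S_k(t')$. On top of $F^0_t=\Psi_0$ it runs $J$ layers at the same time. Layer $j$ turns the potential $F^{j-1}_t$ into a potential $F^j_t$. Write $\Phi_j(t)=F^j_t(Z(t))$.

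The layers are divided into $a$ consecutive *phases* of $32a$ layers each. All layers in a phase have the same step $r$. The step is $32w\,2^{a-1}$ in the first phase and is halved from each phase to the next, ending at $32w$.

Layer $j$ watches the lead of each group over the layers below it,

$$X_v(t)=\Psi_v(Z(t))-\Phi_{j-1}(t),\qquad X_v(0)=0 .$$

The *passage* $(v,i)$ occurs at the first $t\in\{0,\dots,T\}$ with $X_v(t)\ge ir$, if there is one. List the passages with $0\le i\le a$ in order of time, breaking ties by increasing $i$ and then $v$. Give $(v,i)$ the weight $2^{i-a}$.

Let $U_1,\dots,U_J$ be independent and uniform on $(0,1)$, taken from the shared seed. Layer $j$ *opens* at the first listed passage at which the total weight reaches $U_j$. Let that passage be $(v,i)$, at time $\tau$. The layer *closes* at the time $\tau'$ of the passage $(v,i+1)$. A time that does not occur is set to $\infty$. Define

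$$F^j_t=\begin{cases}F^{j-1}_t,&t<\tau,\\[2pt] F^{j-1}_t+h\big(\Psi_v-F^{j-1}_t-X_v(\tau)\big),&\tau\le t<\tau',\\[2pt] F^{j-1}_t+h\big(X_v(\tau')-X_v(\tau)\big),&t\ge\tau'.\end{cases} \tag{5}$$

An open layer is a bet that group $v$ will extend its lead. A lost bet costs at most $w$, and a won bet is locked in at closing.

Openings and closings are called *events*. There are at most $2J$ of them, and $F_t\triangleq F^J_t$ changes only at events. An event does not change the value at the current point: by (5), $h(0)=0$ and induction on $j$,

$$\Phi_j(0)=0,\qquad \Phi_j(t)=F^j_{t}(Z(t))=F^j_{t-1}(Z(t))\quad(t\ge1). \tag{6}$$

### C. The Policy and Its Performance

The complete policy is given in Fig. 1. Its search mode lets a control packet get through when the channels preferred by the receiver stay busy.

> **The Steering Policy $\pi_n$**
>
> Both ends hold a potential $F$ and a vector $x$, initially $F_0$ and $0$. In slot $t$:
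>
> 1. Let $p(t)=\nabla F(x)$. If each of the preceding $\lceil\sqrt T\rceil$ slots passed without an ACK, slot $t$ is a *search slot* and $q(t)=\frac12p(t)+\frac1{2N}\mathbf 1$. Otherwise $q(t)=p(t)$. Draw $I(t)$ from $q(t)$, using a fresh part of the shared seed.
> 2. The transmitter senses and computes $Z(t)$ and $F_t$. If $D_{I(t)}(t)=1$, it transmits. It sends a control packet describing $(F_t,Z(t))$ if some event at a time in $\{1,\dots,t\}$ is still unreported, and data otherwise.
> 3. The ACK tells both ends $g_{I(t)}(t)$. They set
> $$x\leftarrow x+\mathbf 1-\frac{1-g_{I(t)}(t)}{q_{I(t)}(t)}\,e_{I(t)} .$$
> 4. If a control packet arrived, they overwrite $(F,x)$ with $(F_t,Z(t))$.
>
> *Fig. 1. The steering policy $\pi_n$.*

A control packet needs only finitely many bits. For each unreported event it lists the layer, the group, the time, and the counts $\sum_{t'}D_k(t')$ up to that time. It also gives the current counts. These determine $F_t$ and $Z(t)$ exactly.

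**Theorem 2:** For all $N\ge2$, $T\ge1$ and $1\le n\le N$, the policy $\pi_n$ sacrifices at most $64a^2$ slots on every sample path, where $a=\lceil\log_24n\rceil$. For an absolute constant $C$,

$$R(\pi_n)\le Ca^2\Big(\sqrt{NT/n}+\rho\sqrt{T\log N}+N\Big). \tag{7}$$

*Proof:* Each sacrificed slot reports a new event, so there are at most $2J=64a^2$ of them. We may assume $\rho\le16\sqrt T$, since otherwise (7) follows from $R\le T$.

We need two lemmas. The first shows that the potentials can be followed on ACKs. The second shows that the layers make up the lag of the base.

**Lemma 2:**

(a) $\Psi_{A,\eta}$ is an $\eta\sqrt{|A|}$-stable potential that vanishes at $0$, and

$$\max_{k\in A}x_k-2\sqrt{|A|}/\eta\le\Psi_{A,\eta}(x)\le\max_{k\in A}x_k .$$

(b) Let $F$ and $F'$ be $\sigma$-stable and $\sigma'$-stable potentials, and let $\beta\in\mathbb R$. Then $F+h(F'-F-\beta)$ is a $(\sigma+\sigma'+1/w)$-stable potential.

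(c) Let $F$ be $\sigma$-stable, $p=\nabla F(x)$ and $g\in[0,1]^N$. Draw $I$ from a probability vector $q\ge p/2$, and put $x'=x+\mathbf 1-(1-g_I)e_I/q_I$. Then $\mathbb Ex'\ge x+g$ coordinatewise, and $\mathbb EF(x')\le F(x)+\langle p,g\rangle+2\sigma$.

*Proof:* See Appendix A. ∎

**Lemma 3:** Fix the detection outcomes, and let $\Gamma_j=\max_v\Psi_v(Z(T))-\Phi_j(T)$. Suppose that $2^a\ge4n$, $\rho\le16w$ and $\Gamma_0\le2^{a+2}w$. Then, in expectation over $U_1,\dots,U_J$,

$$\mathbb E\,\Phi_J(T)\ge\max_kZ_k(T)-67aw .$$

*Proof:* See Appendix B. ∎

Lemma 2(a) gives $\Gamma_0\le2\sqrt{nNT}\le2nw$, so Lemma 3 applies. It also shows that $\Psi_0,\dots,\Psi_n$ are $(w/T)$-stable. Since $1/w\le w/T$, Lemma 2(b) shows that every $F_t$ is $\sigma$-stable with $\sigma=(2J+1)w/T$.

Fix $S$. Let $G(t)=\sum_{t'\le t}g(t')$ and $\mathcal E=\max_{k,t}|Z_k(t)-G_k(t)|$. Each coordinate of $Z-G$ is a sum of independent centered terms, each lying in an interval of length $\rho$. Hoeffding's maximal inequality and a union bound give $\mathbb E\,\mathcal E=O(\rho\sqrt{T\log N})$.

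Now condition on all detection outcomes and on $U_1,\dots,U_J$. The layers do not depend on the receiver's choices. Thus $g$, $Z$, $\mathcal E$ and all $F_t$ are fixed, and only the draws of $I(t)$ remain random.

The event times cut the horizon into at most $2J+1$ intervals. Consider one of them, $(t_0,t_1]$, and let $F=F_{t_0}$. By (6),

$$\Phi_J(t_1)-\Phi_J(t_0)=F(Z(t_1))-F(Z(t_0)). \tag{8}$$

If $t_0=0$, put $t^*=0$. Otherwise let $t^*$ be the first slot in $[t_0,t_1]$ with an ACK, or $t_1$ if there is none.

*Before delivery.* Call a slot *live* if some channel is usable in it, and let $\Lambda$ be the number of live slots in $(t_0,t^*]$. All but at most $\lceil\sqrt T\rceil$ of these are search slots. A live search slot yields an ACK with conditional probability at least $1/(2N)$. Hence $\mathbb E\Lambda\le\lceil\sqrt T\rceil+2N$. By (4),

$$F(Z(t^*))-F(Z(t_0))\le\Lambda+2\mathcal E. \tag{9}$$

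*After delivery.* Suppose that $t^*<t_1$, and condition on the history up to $t^*$. The pair then holds $(F,Z(t^*))$, and nothing is overwritten before the end of slot $t_1$.

Let $x$ be its vector after step 3 of slot $t_1$. By Lemma 2(c),

$$\mathbb Ex\ge Z(t^*)+G(t_1)-G(t^*)\ge Z(t_1)-2\mathcal E\,\mathbf 1 .$$

Jensen's inequality and (4) give $\mathbb EF(x)\ge F(Z(t_1))-2\mathcal E$. Summing the second bound of Lemma 2(c) over the slots, we obtain

$$F(Z(t_1))-F(Z(t^*))\le\mathbb E\sum_{t=t^*+1}^{t_1}\langle p(t),g(t)\rangle+2\sigma(t_1-t_0)+2\mathcal E. \tag{10}$$

This also holds trivially when $t^*=t_1$.

Combining (8)–(10) over all intervals yields

$$\Phi_J(T)\le\mathbb E\sum_{t=1}^T\langle p(t),g(t)\rangle+(2J+1)\big(2w+4\mathcal E+\lceil\sqrt T\rceil+2N\big). \tag{11}$$

The conditional probability of an ACK equals $\langle p(t),g(t)\rangle$ in an ordinary slot, and is at least half of this in a search slot. At most $\sqrt T$ ACKs occur in search slots, because each follows $\lceil\sqrt T\rceil$ slots without one. The expectation in (11) is therefore at most the expected number of ACKs plus $\sqrt T$. All but at most $2J$ of the ACKs are for data.

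Finally, remove the conditioning. Apply Lemma 3 and $\mathbb E\max_kZ_k(T)\ge s\max_k\sum_tS_k(t)$. The regret on $S$ is at most

$$67aw+(2J+1)\big(2w+4\,\mathbb E\,\mathcal E+\lceil\sqrt T\rceil+2N\big)+\sqrt T+2J .$$

Since $w\le\sqrt{2NT/n}$, this proves (7). ∎

The packets of $\pi_n$ contain counts for all $N$ channels. At the price of logarithms of $T$, they can be made short.

**Theorem 3:** There is a policy that, on every sample path, sacrifices $O(\log^2(NT))$ slots and delivers $O(\log^5(NT))$ control bits in total, and whose regret is

$$O\Big(\log^2(NT)\,\big(\rho\sqrt{T\log N}+N\big)\Big).$$

*Proof:* Take $n=N$, so that $\Psi_v(x)=x_v$ and $w=\sqrt T$. Replace the base by $\Psi_0(x)=x_1$, which is $0$-stable, and take $a=\lceil\log_24NT\rceil$. As before, we may assume $\rho\le16\sqrt T$. Then $\Gamma_0\le\rho T\le2^{a+2}w$, so Lemma 3 applies. The rest of the proof of Theorem 2 is unchanged.

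The potential $F_t$ now depends only on channel 1 and on the at most $J$ channels on which layers have opened. Only their counts need to be sent. There are at most $2J$ events and $2J$ packets, so $O(J^2\log(NT))$ bits suffice. ∎

## VI. EXTENSION TO GENERAL MAB WITH AN INFORMED OBSERVER

In this section, we remove the features specific to radio. An oblivious adversary fixes reward vectors $g(1),\dots,g(T)\in[0,1]^N$. In each slot a player pulls one arm and sees only its reward. An observer, who shares a seed with the player, sees the whole vector $g(t)$ after slot $t$. The observer may then send an arbitrary message, which arrives before the next slot.

Let $R^*_{\mathrm{MAB}}(B)$ be the minimax expected regret with respect to the best arm, when the expected number of messages must be at most $B$ for every reward sequence.

**Theorem 4:** Let $T\ge N\ge2$.

(i) For $0\le B\le64(\log_2N)^2$, the bounds (1) hold for $R^*_{\mathrm{MAB}}(B)$, with absolute constants.

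(ii) With $64\lceil\log_24N\rceil^2$ messages, regret $O(\sqrt T\log^2N)$ is achievable.

(iii) With $O(\log^2(NT))$ messages, regret $O(\sqrt T\log^2(NT))$ is achievable by a player who pulls only $O(\log^2(NT))$ distinct arms over the entire horizon.

*Proof:* For the lower bound, repeat the proofs of the bound $s\sqrt T/5$ and of (2) with $s=1$. Read "sacrificed slot" as "slot followed by a message". The fictitious receiver becomes a player who gets no message during the run.

For the upper bounds, run $\pi_n$ with $Z=G$, with no search slots, and with $(F_t,Z(t))$ sent right after each slot $t$ that has an event. The increments of $Z$ lie in $[0,1]$, so Lemma 3 applies with $\rho=1$. In the proof of Theorem 2 we now have $t^*=t_0$ and $\Lambda=\mathcal E=0$. The regret is therefore at most

$$67aw+2(2J+1)w=O\big(a^2\sqrt{NT/n}\big).$$

Choosing $n$ as in the proof of Theorem 1 gives (i) and (ii). The variant in Theorem 3 gives (iii), because all its gradients are supported on arm 1 and the at most $J$ arms on which layers open. ∎

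Part (iii) also applies to prediction with expert advice, where the learner is its own observer. Against an oblivious adversary, near-optimal regret is attainable while following only polylogarithmically many different experts, although it requires about $\sqrt T$ switches among them [10].

## VII. CONCLUSION

We have determined, up to constants in the exponent, how control packets reduce the regret of a single link with imperfect wideband sensing and oblivious traffic. For $T\ge N^2$ the regret falls from $\sqrt{NT}$ by a factor $e^{\Theta(\sqrt B)}$. It comes within a polylogarithmic factor of the full-information rate after $\Theta(\log^2N)$ packets.

The constants in the two exponents of (1) do not match, and a polylogarithmic gap remains in Theorem 1(ii). Our upper bounds do not cover traffic that reacts to the pair, or several pairs that compete for the channels.

## APPENDIX A. PROOF OF LEMMA 2

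(a) The function $\Psi_{A,\eta}$ is a maximum of affine functions of $x$, and the maximizer $p$ is unique by strict concavity. It is therefore a potential with gradient $p$. The two bounds and the value at $0$ follow from $0\le\sum_k\sqrt{p_k}\le\sqrt{|A|}$, with equality on the right for the uniform vector.

For $k\in A$, the optimality conditions give $p_k=(\eta(\mu-x_k))^{-2}$, where $\mu>\max_{l\in A}x_l$ makes the sum equal to one. Lowering $x_k$ by $y$ cannot raise $\mu$. The new $k$th coordinate of the gradient is thus at least

$$\big(p_k^{-1/2}+\eta y\big)^{-2}\ge p_k\big(1-2\eta y\sqrt{p_k}\big).$$

Integrating in $y$ gives the stability inequality with $c_k=\eta\sqrt{p_k}$. For $k\notin A$ it holds with $c_k=0$. Finally, $\sum_kc_k\le\eta\sqrt{|A|}$.

(b) The new function is

$$\bar F=w\log\Big(\tfrac12e^{F/w}+\tfrac12e^{(F'-\beta)/w}\Big),$$

which is convex. Its gradient at $x$ is $\bar p=(1-\lambda)p+\lambda p'$ for some $\lambda\in(0,1)$, where $p,p'$ are the gradients of $F,F'$. Let $c_k,c'_k$ be their stability coefficients at $x$.

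Let $d,d',\bar d$ be the amounts by which $F,F',\bar F$ fall when $x$ moves to $x-ye_k$. Monotonicity and convexity give $0\le d\le yp_k$, and stability gives $d\ge yp_k-y^2p_kc_k$. The same holds for $d'$. Using $-\log z\ge1-z$, and $1-e^{-z}\ge z-z^2/2$ for $z\ge0$, we get

$$\begin{aligned}\bar d&=-w\log\big((1-\lambda)e^{-d/w}+\lambda e^{-d'/w}\big)\\&\ge(1-\lambda)\Big(d-\frac{d^2}{2w}\Big)+\lambda\Big(d'-\frac{d'^2}{2w}\Big)\\&\ge y\bar p_k-y^2\bar p_k\Big(c_k+c'_k+\frac{p_k+p'_k}{2w}\Big).\end{aligned}$$

The last step uses $(1-\lambda)p_k\le\bar p_k$ and $\lambda p'_k\le\bar p_k$. The terms in the last bracket sum over $k$ to at most $\sigma+\sigma'+1/w$.

(c) The mean of $x'_k-x_k$ is $g_k$ if $q_k>0$, and $1$ otherwise. By (4), adding $\mathbf 1$ to the argument adds $1$ to $F$. Since $q_k=0$ implies $p_k=0$, stability gives

$$\mathbb EF(x')\le F(x)+1-\sum_kp_k(1-g_k)+\sum_{k:\,q_k>0}\frac{p_kc_k}{q_k}\le F(x)+\langle p,g\rangle+2\sigma .\qquad∎$$

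## APPENDIX B. PROOF OF LEMMA 3

We treat one layer, then one phase, and then all phases.

*One layer.* Consider layer $j$, with step $r$, and condition on $U_1,\dots,U_{j-1}$. This fixes the paths $X_v$ and the list of passages, while $U_j$ remains uniform.

All coordinates of $Z(t)-Z(t-1)$ lie in an interval of length $\rho$. By (4) and (6), so do the increments of $\Psi_v(Z(t))$ and of $\Phi_{j-1}(t)$. Hence $X_v$ moves by at most $\rho\le r/2$ in a slot.

If the layer opens at $(v,i)$ and later closes, then $X_v(\tau)\le ir+r/2$ and $X_v(\tau')\ge(i+1)r$. From (5) and $h(y)\ge\max(y,0)-w$, we obtain in every case

$$\Gamma_j\le\Gamma_{j-1}+w-\frac r2\,\mathbb 1\{\text{layer }j\text{ closes}\}. \tag{12}$$

We next show, by the doubling argument of [13], that

$$\Gamma_{j-1}\ge ar\quad\Longrightarrow\quad\Pr\{\text{layer }j\text{ closes}\mid U_1,\dots,U_{j-1}\}\ge\tfrac38. \tag{13}$$

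If $\Gamma_{j-1}=\max_vX_v(T)\ge ar$, some passage of weight $1$ occurs. Let $\mathcal L$ be the shortest initial part of the list whose total weight is at least $1$. Every passage in $\mathcal L$ except the last is selected with probability equal to its weight.

The passages with $i=0$ have total weight $n2^{-a}\le1/4$. Those in $\mathcal L$ with $i\ge1$ therefore have total weight at least $3/4$. Each such passage $(v,i)$ has its own predecessor $(v,i-1)$, which comes earlier in $\mathcal L$ and has half its weight. If one of these predecessors is selected, the layer closes. This proves (13).

*One phase.* Consider a phase with step $r$, and put $H=ar$. Since $r\ge32w$, the terms $w$ in (12) add up to at most $H$ over its $32a$ layers. Suppose that $\Gamma\le4H$ at the start of the phase. Then $\Gamma\le2H$ at its end in each of two cases:

- If some layer $j$ of the phase has $\Gamma_{j-1}<H$, the final value is at most $H+H$.
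- If at least $6a$ of its layers close, the final value is at most $4H+H-3H$.

Call layer $j$ *good* if it closes or if $\Gamma_{j-1}<H$. By (13), each layer is good with conditional probability at least $3/8$. The number of good layers thus stochastically dominates a binomial variable with $32a$ trials and mean $12a$. If neither case above holds, fewer than $6a$ layers are good. By Hoeffding's inequality, this has probability at most $e^{-9a/4}$.

*All phases.* The first phase has $4H=64a2^aw\ge\Gamma_0$. Since $H$ is halved from each phase to the next, the conclusion for one phase is the hypothesis for the next. The last phase has $H=32aw$. Thus $\Gamma_J\le64aw$, except with probability at most $ae^{-9a/4}$.

By (12), we always have $\Gamma_J\le\Gamma_0+Jw$. Since $a\ge2$,

$$\mathbb E\,\Gamma_J\le64aw+ae^{-9a/4}\big(2^{a+2}+32a^2\big)w\le66aw .$$

Lemma 2(a) gives $\max_v\Psi_v(Z(T))\ge\max_kZ_k(T)-2w$, and Lemma 3 follows. ∎
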